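# A smoothed analysis of primal-dual gap reduction: a cubic rate above a spectral noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** First-order primal-dual methods need $\Theta(1/\varepsilon)$ matrix-vector products in the worst case to minimize a convex function subject to $m$ linear equations. We show that $O(\varepsilon^{-1/3})$ products suffice once the data are perturbed by Gaussian noise above an explicit threshold, which is set by the singular values of the constraint matrix. The objective is any closed convex function. We assume that there are $O(m)$ variables, that the matrix, the noise level and a primal-dual solution are bounded, and that $m$ is large in terms of $\varepsilon$. The bound holds with high probability for both the objective residual and the feasibility gap of the perturbed problem. It is attained by restarting a smoothed gap reduction scheme. The exponent $1/3$ is optimal for this class. The threshold is also sharp: below it, there are square instances on which the $1/\varepsilon$ barrier survives. The proof rests on a dimension-free Gaussian inequality for nonexpansive maps.

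**Keywords:** Smoothed analysis; first-order primal-dual methods; smoothed gap; restarts; nonexpansive maps; matrix-vector complexity.

## 1 Introduction

We study first-order methods for the constrained convex template

$$f^\star:=\min_{x\in\mathbb R^n}\{f(x)+\langle \ell,x\rangle : Ax=b\},\tag{1}$$

where $f$ is proper, closed and convex, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\ell\in\mathbb R^n$. A constraint $x\in\mathcal X$ can be absorbed into $f$, so (1) includes conic programs in standard form.

Tran-Dinh and Cevher [23] asked for the best rates at which such methods can reduce the objective residual and the feasibility gap together. Their methods reduce both as $O(1/k)$ in $k$ iterations, which matches worst-case lower bounds [14,16]. Those lower bounds use carefully built matrices, and in particular can place the whole difficulty in a small subspace. We therefore ask: *does the $1/k$ barrier survive a random perturbation of the data, and if not, what replaces it?*

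### 1.1 The smoothed gap and its trade-off

Let $\mathcal L(x,y):=f(x)+\langle\ell,x\rangle+\langle y,Ax-b\rangle$. The smoothed gap with center $\dot w=(\dot x,\dot y)$ is

$$G_{\gamma\beta}(w;\dot w):=\sup_{x',y'}\Big\{\mathcal L(x,y')-\mathcal L(x',y)-\frac\gamma2\|x'-\dot x\|^2-\frac\beta2\|y'-\dot y\|^2\Big\}.\tag{2}$$

One can reach $G_{\gamma\beta}\le0$ in $O(\|A\|/\sqrt{\gamma\beta})$ iterations [15,23]. The parameter $\gamma$ governs the objective residual and $\beta$ governs feasibility, so a fixed budget forces a trade-off between them. Moving the center helps if a small gap confines the new point to a small region. Convexity alone gives no quantitative statement of this kind.

### 1.2 Towards faster rates: noise as a smoother

Following the smoothed analysis of Spielman and Teng [21], we start from arbitrary data $(f,A_0,b_0)$. We add independent $N(0,\sigma^2/m)$ noise to each entry of the matrix, the right-hand side and the cost vector.

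In high dimension, this noise acts like a pair of quadratic smoothers whose strengths solve a self-consistent system of equations. If the singular values of $A_0$ have limiting law $\nu$, we prove that the strengths stay positive whenever

$$\sigma>\sigma_c:=\Big(\int s^{-2}\,d\nu(s)\Big)^{-1/2}.\tag{3}$$

For the full first-difference matrix, and for other matrices with enough small singular values, $\sigma_c=0$. We then show that positive strengths force *cubic* growth of the gap, whatever $f$ is.

### 1.3 Existing analyses and their limitations

*Growth conditions.* Restarting under a growth condition is a standard technique [19]. For primal-dual methods it has been analyzed under sharpness [3] and under a quadratic error bound for the smoothed gap [9]. The growth constant in these results depends on the instance and can be arbitrarily small. Faster worst-case rates are known for special domains such as the simplex [10].

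*Random data.* Average-case rates are known for quadratic problems [17]. Anagnostides and Sandholm [2] give a smoothed analysis of gradient methods for matrix games. Xiong [24] analyzes restarted primal-dual iterations on random linear programs. The last two works obtain a logarithmic dependence on $1/\varepsilon$, but they concern polyhedral problems and their bounds grow polynomially with the dimension. We treat general convex objectives when the number of iterations is far below the dimension.

*Tools used here.* We reveal the Gaussian matrix by the conditioning method of Bolthausen [5]. Our version uses an identity that Reeves [18] gives for symmetric matrices, with uniform concentration as in Li and Wei [12]. Using a message-passing iteration to analyze a convex program goes back to Bayati and Montanari [4]. Orthogonalization gives lower bounds for estimation in [13]. The quantity in (3) also describes the spectral boundary of deformed random matrices [6]. A cubic law for near-optimal solutions of some random combinatorial problems was predicted by Aldous and Percus [1].

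### 1.4 Our contributions

Results (b)–(d) are high-probability statements for fixed accuracy and $m\to\infty$. Results (b) and (c) require the size and threshold assumptions of Section 2 and a bounded primal-dual solution.

(a) We prove a dimension-free inequality for nonexpansive self-maps of Gaussian space (Lemma 1). It replaces all structural assumptions on $f$.

(b) We prove cubic growth of the gap at every point computed with a bounded number of matrix-vector products (Theorem 1). Neither $f$ nor $A_0$ needs to be separable or random.

(c) We give a restart schedule that reaches objective residual and feasibility gap $\varepsilon$ in $O(\varepsilon^{-1/3})$ iterations (Theorem 2).

(d) We show that the exponent is optimal for the class (Theorem 3). We also show that the threshold is sharp for square matrices whose limiting singular value law is supported away from zero (Theorem 4).

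All guarantees concern the perturbed problem, whose solution need not be close to the unperturbed one.

### 1.5 Paper organization

Section 2 fixes the model. Section 3 states the growth theorem, and Section 4 derives the algorithm from it. Section 5 gives the lower bounds. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Vector norms are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|w\|_D^2:=\langle w,Dw\rangle$.

We fix $\kappa\ge1$. The letters $c,C$ denote positive constants that depend only on $\kappa$. The term $o(1)$ refers to $m\to\infty$. It may depend on all fixed parameters, but it is uniform over the problem data. We write $u\simeq v$ if $\|u-v\|=o(1)$ on an event of probability $1-o(1)$.

### 2.2 The perturbed problem

In (1), let $A=A_0+\Delta A$ and $b=b_0+\Delta b$. The data $f,A_0,b_0$ are deterministic. The entries of $\Delta A$, $\Delta b$ and $\ell$ are independent $N(0,\sigma^2/m)$ variables.

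**Assumption A.1** (Size) *We have $m\le n\le\kappa m$, $\|A_0\|\le\kappa$ and $1/\kappa\le\sigma\le\kappa$.*

**Assumption A.2** (Threshold) *We have*
$$\frac{\sigma^2}{m}\operatorname{tr}\big(A_0A_0^T+\kappa^{-2}I\big)^{-1}\ge1 .$$

By monotone convergence, (3) implies A.2 for a sufficiently large $\kappa$ and all large $m$. Under A.1, $\|A\|\le L:=4\kappa^2$ with probability $1-o(1)$.

Even the $O(1/k)$ bounds depend on the size of a primal-dual solution. We therefore work on the event

$$\mathcal E:=\{\mathcal L\text{ has a saddle point }w^\star=(x^\star,y^\star)\text{ with }\|x^\star\|,\|y^\star\|\le\kappa\}.$$

*Remark 1* Here is one setting in which $\mathcal E$ is likely for every $A_0$. Let $n\ge3m$ and $b_0=A_0x_0$ with $\|x_0\|\le1$. Let $f$ be Lipschitz on a bounded domain that contains the ball of radius $5$ about $0$. On $\ker A_0$, the matrix $A$ is Gaussian and its $m$-th singular value is at least $(\sqrt2-1)\sigma-o(1)$. Since $\|Ax_0-b\|\simeq\sqrt2\sigma$, the set $A(\operatorname{dom}f)$ contains the ball of radius $\sigma/5$ about $b$. This bounds the multipliers, so $\mathbb P(\mathcal E)\to1$ for a suitable $\kappa$.

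**Definition 1** A point $x$ is an *$\varepsilon$-solution* of (1) if $f(x)+\langle\ell,x\rangle-f^\star\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$.

**Definition 2** A *product algorithm* knows $f,b,\ell$ and accesses $A$ through adaptively chosen products $Au$ and $A^Tv$. It may be randomized, and its other computations are unrestricted.

## 3 Cubic growth of the gap function

### 3.1 An inequality for nonexpansive maps

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be $1$-Lipschitz, and let $0\preceq\Gamma\preceq\Sigma$ be diagonal matrices. Let $X,X'$ be jointly Gaussian, each with law $N(0,\Sigma)$, and with cross-covariance $\Sigma-\Gamma$. The mean loss of squared distance under $\Phi$ is measured by

$$e(\Gamma):=\tfrac12\,\mathbb E\big[\|X-X'\|^2-\|\Phi(X)-\Phi(X')\|^2\big].$$

The next lemma says that contraction of independent points forces contraction of nearby points. Its proof is in Appendix A.1.

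**Lemma 1** *Let $\Sigma\succ0$ have condition number $\varkappa$. If $s\in(0,1]$ and $s\Sigma\preceq\Gamma\preceq\Sigma$, then*
$$e(\Gamma)\ge\frac{s^{3/2}}{40\varkappa^2}\,e(\Sigma).$$

The map $x\mapsto|x|$ shows that the exponent is sharp. Equality of the two dimensions is essential, since $x\mapsto(\cos x,\sin x)$ loses only $\Theta(s^2)$.

### 3.2 The growth theorem

The following theorem is proved in Appendix A.2.

**Theorem 1** *There is $c_0=c_0(\kappa)\in(0,1]$ with the following property. Assume A.1 and A.2. Fix $k\in\mathbb N$, $\delta>0$ and a finite set $\mathcal R\subset(0,\kappa]$. Let a product algorithm make at most $k$ products and return at most $k$ primal-dual points.*

*On $\mathcal E$, outside an event of probability $o(1)$, there is a point $(\bar x,\bar y)$ with $\|\bar x\|,\|\bar y\|\le2\kappa$ such that the following hold for every returned $(x,y)$ of norm at most $k$ and every $R\in\mathcal R$.*

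*(a) $\mathcal L(\bar x,y)-\delta\le f^\star\le\mathcal L(x,\bar y)+\delta$.*

*(b) If $\|x-\bar x\|\ge R$, there is $y''$ with $\|y''-\bar y\|\le R$ and $\mathcal L(x,y'')\ge f^\star+c_0R^2\|x-\bar x\|$.*

*(c) If $\|y-\bar y\|\ge R$, there is $x''$ with $\|x''-\bar x\|\le R$ and $\mathcal L(x'',y)\le f^\star-c_0R^2\|y-\bar y\|$.*

## 4 The restarted gap reduction algorithm

### 4.1 The gap reduction scheme

We need a routine that makes (2) nonpositive. The schemes of [15,23] are designed for this purpose. We use the averaged iteration of Chambolle and Pock [7], whose analysis is the shortest.

Given $\dot w,\gamma,\beta$, put $N:=\lceil2L/\sqrt{\gamma\beta}\rceil$, $\tau:=2/(\gamma N)$ and $\lambda:=2/(\beta N)$. Starting from $\dot w$, perform $N$ steps of

$$x^+:=\operatorname{prox}_{\tau f}\big(x-\tau(A^Ty+\ell)\big),\qquad y^+:=y+\lambda\big(A(2x^+-x)-b\big).\tag{4}$$

Let $\mathrm{Reduce}(\dot w,\gamma,\beta)$ be the average of the $N$ new iterates.

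**Lemma 2** *If $\|A\|\le L$, then $w=\mathrm{Reduce}(\dot w,\gamma,\beta)$ satisfies $G_{\gamma\beta}(w;\dot w)\le0$.*

*Proof* Let $P:=\begin{pmatrix}I/\tau&-A^T\\-A&I/\lambda\end{pmatrix}$. Since $\tau\lambda L^2\le1$, we have $0\preceq P\preceq2\operatorname{diag}(I/\tau,I/\lambda)$. In one step of (4), the blocks of $P(w-w^+)$ are a subgradient of $\mathcal L(\cdot,y^+)$ at $x^+$ and the gradient of $-\mathcal L(x^+,\cdot)$. Hence, for every $w'$,
$$\mathcal L(x^+,y')-\mathcal L(x',y^+)\le\langle P(w-w^+),w^+-w'\rangle\le\tfrac12\|w-w'\|_P^2-\tfrac12\|w^+-w'\|_P^2 .$$
Average over the steps and use convexity. □

### 4.2 The algorithmic template

The first phase keeps $\gamma=\beta$ and localizes the iterates. The second phase drives the two parameters apart to improve feasibility.

**Algorithm 1** (*Restarted smoothed gap reduction*)

**Input:** $\varepsilon\in(0,1)$, $\kappa$ and $a>0$.

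1. Let $J$ be the least integer such that $d:=2^{-J}\kappa\le\varepsilon^{1/3}$. Set $w:=0$.
2. For $R=\kappa,\kappa/2,\dots,d$, update $w:=\mathrm{Reduce}(w,aR,aR)$.
3. Write $w=(x^0,\dot y)$.
4. For $i=0,\dots,J-1$, let $x^{i+1}$ be the primal part of $\mathrm{Reduce}\big((x^i,\dot y),\,32^iad,\,16^{-i-1}ad\big)$.
5. Return $x^J$.

Each step (4) uses one proximal evaluation and one product with each of $A$ and $A^T$. The algorithm does not need to know how $A$ splits into $A_0$ and noise.

### 4.3 Convergence analysis

**Theorem 2** *Assume A.1 and A.2. Fix $0<a\le c_0/50$ and $\varepsilon\in(0,1)$. Algorithm 1 performs at most $66La^{-1}\varepsilon^{-1/3}$ steps (4). On $\mathcal E$, outside an event of probability $o(1)$, its output satisfies*
$$|f(x^J)+\langle\ell,x^J\rangle-f^\star|\le\varepsilon,\qquad\|Ax^J-b\|\le\varepsilon .$$

*Proof* Before rounding, the two phases take at most $4L/(ad)$ and $\sum_i8L2^{-i/2}/(ad)\le28L/(ad)$ steps. Rounding adds at most $2J+1\le L/(ad)$. Since $d>\varepsilon^{1/3}/2$, the count follows.

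Suppose that $\mathcal E$ holds and $\|A\|\le L$. Each step (4) is a Lipschitz map that fixes $w^\star$. Hence all iterates are bounded in terms of $\kappa,a,\varepsilon$. We apply Theorem 1 to the outputs of Reduce, with $\delta:=ad^3$ and $\mathcal R:=\{d,2d,\dots,\kappa\}$. Put
$$\phi(x):=\mathcal L(x,\bar y)-f^\star,\qquad\rho(x):=\|Ax-b\|,$$
and let $u(x)$ be a unit vector along $Ax-b$. By (a), $\phi\ge-\delta$ at every output.

*First phase.* Suppose that both blocks of the center are within $2R$ of $(\bar x,\bar y)$, as they are initially. If the output had $\|x-\bar x\|\ge R$, then testing (2) at $(\bar x,y'')$ would give
$$c_0R^3-\delta\le\tfrac{aR}2(4R^2+9R^2).$$
This is false because $a\le c_0/50$. The same argument applies to $y$. By induction, $\|x^0-\bar x\|\le d$ and $\|\dot y-\bar y\|\le d$. Testing the last call at $(\bar x,\bar y+d\,u(x^0))$ gives $\phi(x^0)+d\rho(x^0)\le7.5ad^3$.

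*Second phase.* We claim that
$$\phi(x^i)\le(32-24\cdot2^{-i})ad^3,\qquad\rho(x^i)\le9a4^{-i}d^2.\tag{5}$$
The case $i=0$ follows from the last estimate. Assume (5) for some $i<J$, and put $R:=2^id$. Since $\phi(x^i)+R\rho(x^i)\le41ad^3<c_0R^3$, part (b) gives $\|x^i-\bar x\|<R$.

Let $(x^{i+1},y)$ be the next output. We choose a test point $x'$ as follows.

- If $\|y-\bar y\|<R$, take $x':=x^i$. Then $\mathcal L(x',y)-f^\star\le\phi(x^i)+R\rho(x^i)$.
- Otherwise take $x':=(1-\omega)x^i+\omega x''$, with $x''$ from (c) and $\omega:=16^{-i}$. Since $\omega c_0R^2\ge\rho(x^i)$, convexity gives $\mathcal L(x',y)-f^\star\le(1-\omega)\phi(x^i)$. Moreover, $\|x'-x^i\|\le2\omega R$.

In both cases,
$$\mathcal L(x',y)-f^\star+\tfrac12\,32^iad\,\|x'-x^i\|^2\le(32-13\cdot2^{-i})ad^3 .$$
Testing (2) at $(x',\bar y)$ now proves the first bound in (5) for $i+1$. Next test at $(x',\bar y+30\cdot4^id\,u(x^{i+1}))$. This gives
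$$30\cdot4^id\,\rho(x^{i+1})\le\big(32+1+31^2/32\big)ad^3<64ad^3,$$
which proves the second bound.

Finally, (5) yields $\rho(x^J)\le9ad^4/\kappa^2\le d^3$. The absolute objective residual is at most $|\phi(x^J)|+2\kappa\rho(x^J)\le50ad^3\le d^3$. □

## 5 Special instances: optimality of the exponent and the threshold

### 5.1 The exponent

A linear program already rules out a better exponent for the class in Theorem 2. The proof is in Appendix A.3.

**Theorem 3** *Let $n=4m$, $\sigma=1$, $A_0=0$ and $b_0=0$. Let $f$ be the indicator of the box $\mathcal X:=[-2/\sqrt m,2/\sqrt m]^n$. Then A.1 and A.2 hold with $\kappa=20$, and $\mathbb P(\mathcal E)\to1$.*

*There is an absolute constant $c_1>0$ such that, for each sufficiently small fixed $\varepsilon$, every product algorithm with at most $c_1\varepsilon^{-1/3}$ products finds an $\varepsilon$-solution with probability $o(1)$.*

### 5.2 The threshold

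Below the threshold, a worst-case linear system can pass through the perturbation intact. The proof is in Appendix A.4.

**Theorem 4** *Let $\sigma\le\kappa$, and let $B\in\mathbb R^{p\times p}$ satisfy*
$$\|B\|,\|B^{-1}\|\le\kappa,\qquad\frac{\sigma^2}{p}\operatorname{tr}(BB^T)^{-1}\le1-\frac1\kappa .$$
*Fix $\varepsilon>0$, an invertible matrix $B_1$ with $\|B_1\|\le1$, and a vector $b_1$ with $\|B_1^{-1}b_1\|\le1$. Put $A_0:=\operatorname{diag}(B_1,B)$, $b_0:=(b_1,0)$ and $f:=0$.*

*With probability tending to one as $p\to\infty$, problem (1) has a saddle point of norm at most $C$, and every $\varepsilon$-solution $(x_1,x_2)$ satisfies $\|B_1x_1-b_1\|\le C\varepsilon$.*

A product with $A$ or $A^T$ can be simulated by one product with $B_1$ or $B_1^T$. On linear systems with singular values in $[1/\varkappa,1]$, even randomized algorithms need $\Omega(\varkappa)$ products to reduce the residual to a small constant fraction of $\|b_1\|$ [8,20]. Take $\|b_1\|=1/\varkappa$, with $\varkappa$ a small multiple of $1/\varepsilon$. It follows that the perturbed problems in Theorem 4 require $\Omega(1/\varepsilon)$ products in the worst case over $B_1,b_1$.

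The fixed block $B_1$ does not change the limiting singular value law. Thus, for a law supported away from zero, $O(\varepsilon^{-1/3})$ is guaranteed on $\mathcal E$ when $\sigma>\sigma_c$, while $\Omega(1/\varepsilon)$ can be necessary when $\sigma<\sigma_c$.

## A Appendix: The proofs of the main results

### A.1 The proof of Lemma 1

**Step 1: Reduction to standard Gaussians.** Gaussian interpolation gives
$$\frac{\partial e}{\partial\Gamma_{ii}}=1-\mathbb E\langle\partial_i\Phi(X),\partial_i\Phi(X')\rangle\ge0 .$$
Thus $e$ is monotone in $\Gamma$. The Hermite expansion of $\partial_i\Phi$ shows that $h(s):=\frac d{ds}e(s\Sigma)$ is nonnegative, nondecreasing and concave on $[0,1]$. In particular, $e(s\Sigma)\ge s^2e(\Sigma)$.

Suppose the lemma holds when $\Sigma=I$ and $\Gamma=sI$. Let $\lambda$ be the smallest eigenvalue of a general $\Sigma$. Condition on a common component of $X,X'$ with covariance $\Sigma-\lambda I$, and rescale. This gives $e(s\lambda I)\ge s^{3/2}e(\lambda I)/40$. The general case follows because
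$$e(\Gamma)\ge e(s\lambda I),\qquad e(\lambda I)\ge e(\Sigma/\varkappa)\ge e(\Sigma)/\varkappa^2 .$$

From now on $\Sigma=I$, and $g,g',g_1,g_2,g_3$ denote standard Gaussian vectors. Put $J_s(y):=\mathbb E\nabla\Phi(y+\sqrt sg)$. Then $\|J_s\|\le1$ and
$$h(s)=N-\mathbb E\|J_s(Y)\|_F^2,\qquad Y\sim N(0,(1-s)I).$$

**Step 2: Arbitrary couplings.** Fix $y$ and $s$. Write $J:=J_s(y)$, $h_y:=N-\|J\|_F^2$, and
$$\Phi(y+\sqrt sg)=\mathbb E\Phi(y+\sqrt sg)+\sqrt s\,\big(Jg+\xi(g)\big).$$
The remainder $\xi$ is orthogonal to all affine functions of $g$. For *any* coupling of $g_1$ and $g_2$, the Lipschitz property therefore gives
$$\mathbb E\|\xi(g_1)-\xi(g_2)\|^2-2\mathbb E\langle\xi(g_1),Jg_2\rangle-2\mathbb E\langle\xi(g_2),Jg_1\rangle\le\mathbb E\|g_1-g_2\|^2_{I-J^TJ}\le4h_y.\tag{6}$$
For independent $g_1,g_2$, the first inequality reads $\mathbb E\|\xi\|^2\le h_y$.

Let $\chi(g):=\xi(g)+\xi(-g)$. Adding (6) for $(g_1,g_2)$ and for $(-g_1,g_2)$ gives $-\mathbb E\langle\chi(g_1),Jg_2\rangle\le4h_y$.

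Since $J$ is square, it has an orthogonal polar factor $O$, and $\|O-J\|_F^2\le h_y$. By Cauchy–Schwarz, replacing $J$ by $O$ costs at most $2h_y$. Every standard Gaussian $g_3$ can be written as $-Og_2$. We conclude that
$$\mathbb E\langle\chi(g_1),g_3\rangle\le6h_y\quad\text{for every coupling of }g_1,g_3.\tag{7}$$

**Step 3: A nuclear norm bound.** Let
$$\Delta(g):=J_{s/2}(y+\sqrt{s/2}\,g)-J_{s/2}(y-\sqrt{s/2}\,g),$$
and let $Q(g)$ be a measurable orthogonal polar factor of $\Delta(g)$. For independent $g,g'$, both $g_1:=(g+g')/\sqrt2$ and $g_3:=Q(g)g'$ are standard Gaussian. Integration by parts in $g'$ shows that the left side of (7) equals $\mathbb E\|\Delta(g)\|_*/\sqrt2$. Averaging over $y=Y$ gives
$$\mathbb E\|J_{s/2}(Y+\sqrt{s/2}\,g)-J_{s/2}(Y-\sqrt{s/2}\,g)\|_*\le9h(s).\tag{8}$$

**Step 4: Chaining.** We use the rotation argument of Kindler and O'Donnell [11]. The two arguments in (8) have law $N(0,(1-s/2)I)$ and correlation $\cos2\omega$, where $\tan^2\omega=s/(2-2s)$. For an integer $j\ge1$, choose $s=s_j$ so that $\omega=\pi/(4j)$. Then $s_j\le2/j^2$.

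Let $Y_0,Y_1$ be independent with this law. Apply (8) to consecutive points of the sequence $Y_0\cos(2i\omega)+Y_1\sin(2i\omega)$, $i=0,\dots,j$. Differences of contractions satisfy $\|\cdot\|_F^2\le2\|\cdot\|_*$, so the triangle inequality gives
$$2\big(h(1)-h(s_j/2)\big)=\mathbb E\|J_{s_j/2}(Y_0)-J_{s_j/2}(Y_1)\|_F^2\le18j\,h(s_j).$$
Thus $h(1)\le10j\,h(s_j)$. For $s\in(0,1]$, take $j=\lceil\sqrt{2/s}\rceil$ to obtain $h(s)\ge\sqrt s\,h(1)/25$. Integrate in $s$ and use $h(1)\ge e(I)$. □

### A.2 The proof of Theorem 1

It suffices to consider a sequence of instances with $m\to\infty$ along which $\mathbb P(\mathcal E)$ is bounded away from zero. We use a regularization parameter $\mu\in(0,1]$, which is fixed independently of $m$ and chosen at the end. Constants that also depend on $\mu$ are written $c_\mu,C_\mu$.

#### A.2.1 Lifting

Append a coordinate equal to $1$ to both $x$ and $y$. Let $\mathcal W\subset\mathbb R^{n+1}\times\mathbb R^{m+1}$ be the resulting affine space. We keep the names $x,y$ for the two blocks of a vector $w$. With one more independent $N(0,\sigma^2/m)$ variable $\xi_0$, put
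$$W:=\begin{pmatrix}\Delta A&-\Delta b\\ \ell^T&\xi_0\end{pmatrix},\qquad Sw:=(W^Ty,-Wx).$$
For $w\in\mathcal W$, define, in the original coordinates,
$$M(w):=\big((\partial f(x)+A_0^Ty)\times\mathbb R\big)\times\big(\{b_0-A_0x\}\times\mathbb R\big),$$
and set $M(w):=\emptyset$ elsewhere. The operator $M$ is deterministic and maximal monotone. Saddle points are the zeros of $M+S$, and
$$\mathcal L(x,y')-\mathcal L(x',y)\ge\langle v,w-w'\rangle\qquad\text{for }w\in\mathcal W,\ v\in(M+S)w'.\tag{9}$$
For large $m$, some realization in $\mathcal E$ has $\|W\|\le C$. It supplies a deterministic pair $v_0\in M(w_0)$ with $\|v_0\|,\|w_0\|\le C$.

#### A.2.2 Revealing the noise

We reveal $W$ in at most $\log m$ rounds. In round $j$, we extend orthonormal lists $U=[u_i]$ and $V=[v_i]$ by one vector each, using only past information. We then observe $W^Tv_j$, followed by $Wu_j$.

A point is *revealed* once its blocks lie in the spans of $U$ and $V$. Any known point can be revealed in one round. In the first round, $u_1$ and $v_1$ are the last coordinate vectors, which discloses $b$ and $\ell$. Each product made by the algorithm then takes one round. The later rounds are used only in the analysis. We pad with arbitrary rounds so that their total number is deterministic.

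Let $\Pi_j$ and $\Pi'_j$ project onto the first $j$ columns of $U$ and $V$. With fresh $N(0,\sigma^2I/m)$ vectors $\xi_j,\xi_j'$, set
$$h_j:=(I-\Pi_{j-1})W^Tv_j+\Pi_{j-1}\xi_j,\qquad g_j:=(I-\Pi_j')Wu_j+\Pi_j'\xi_j' .$$
Put $H:=[h_j]$ and $K:=[g_j]$. Define the linear map
$$\Xi w:=(-HV^Ty,\ KU^Tx),\qquad\text{so that}\qquad\Xi^Tw=(UK^Ty,\ -VH^Tx).$$

**Lemma 3** *The entries of $H,K$ are independent $N(0,\sigma^2/m)$ variables. Define $E_{ji}:=\langle v_j,g_i\rangle$ for $j\le i$ and $E_{ji}:=\langle h_j,u_i\rangle$ for $j>i$. Then $\|E\|_F\simeq0$. For all bounded revealed $w$,*
$$Wx\simeq KU^Tx+VH^Tx,\qquad Sw\simeq\Xi^Tw-\Xi w.\tag{10}$$
*Once $w$ is revealed, later rounds do not change $\Xi w$, and they change $\Xi^Tw$ by $o(1)$.*

*Proof* Given the past, the part of $W$ orthogonal to all left and right queries is a fresh Gaussian matrix on those complements. Hence each of $h_1,g_1,h_2,\dots$ has conditional law $N(0,\sigma^2I/m)$. This proves independence. It also shows that each entry of $E$ has variance $\sigma^2/m$, so $\|E\|_F\simeq0$.

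The definitions give the exact identities
$$WU=K+VH^TU-VE,\qquad W^TV=H+UK^TV-UE^T,$$
which imply (10). Later columns of $U,V$ are orthogonal to the blocks of $w$. The inner products of later columns of $H,K$ with those blocks are controlled by $E$. □

#### A.2.3 Self-consistent smoothing parameters

For $\alpha_x,\alpha_y\ge0$ and $r_x,r_y>0$, put
$$D:=\operatorname{diag}(\alpha_xI,\alpha_yI),\qquad\eta:=(D+\mu I+M)^{-1},\qquad Z=(Z_x,Z_y):=(r_yh,\ r_xg),$$
where $h,g$ have independent $N(0,\sigma^2/m)$ entries. The map $\eta=(\eta_x,\eta_y)$ is monotone and $1/\mu$-Lipschitz, with values in $\mathcal W$.

**Lemma 4** *There are $\alpha_x,\alpha_y\in[0,C_\mu]$ and $r_x,r_y\in[1,C_\mu]$ such that, with $\eta$ evaluated at $Z$,*
$$\mathbb E\|\eta_x\|^2=r_x^2,\quad\mathbb E\|\eta_y\|^2=r_y^2,\quad\mathbb E\langle Z_y,\eta_y\rangle=\alpha_xr_x^2,\quad\mathbb E\langle Z_x,\eta_x\rangle=\alpha_yr_y^2.\tag{11}$$
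*Moreover, $\alpha_x\le Cr_y$, $\alpha_y\le Cr_x$ and $(\alpha_x+\mu)(\alpha_y+\mu)\ge\kappa^{-2}$.*

*Proof* Given $(\alpha,r)$, define
$$r_i^+:=(\mathbb E\|\eta_i\|^2)^{1/2}\ge1\ \ (i\in\{x,y\}),\qquad\alpha_x^+:=\frac{\mathbb E\langle Z_y,\eta_y\rangle}{r_x^2},\qquad\alpha_y^+:=\frac{\mathbb E\langle Z_x,\eta_x\rangle}{r_y^2}.$$
Integration by parts gives $\alpha_x^+=\frac{\sigma^2}m\mathbb E\operatorname{tr}(\partial\eta_y/\partial Z_y)\in[0,C/\mu]$, and similarly for $\alpha_y^+$.

Fix a large $\Lambda$, and consider the continuous map $(\alpha,r)\mapsto(\alpha^+,tr^+)$ with $t:=\min\{1,\Lambda/\|r^+\|\}$. For $\alpha\in[0,C/\mu]^2$ and $\|r\|\le\Lambda$, the vector $r^+$ is bounded, so $t\ge t_0>0$. The map therefore preserves the compact convex subset on which also $r_x,r_y\ge t_0$. By Brouwer's theorem it has a fixed point.

At this point, $\mathbb E\langle Z,\eta\rangle=t^2\,\mathbb E\|\eta\|_D^2\le\mathbb E\|\eta\|_D^2$. Monotonicity of $M$ gives
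$$\mathbb E\langle Z-(D+\mu I)\eta-v_0,\ \eta-w_0\rangle\ge0 .$$
Together these imply $\mu\|r^+\|^2\le(C/\mu)\|r^+\|$. If $\Lambda>C/\mu^2$, then $t=1$, which proves (11). Cauchy–Schwarz in (11) gives the upper bounds on $\alpha_x,\alpha_y$.

For the product bound, fix $Z_x$ and use the original coordinates. The map $Z_y\mapsto\eta_y$ is the inverse of the gradient of
$$y\mapsto\Big(f+\tfrac{\alpha_x+\mu}2\|\cdot\|^2\Big)^*(Z_x-A_0^Ty)+\langle b_0,y\rangle+\tfrac{\alpha_y+\mu}2\|y\|^2 .$$
This function is strongly convex, and its Hessian is at most $A_0A_0^T/(\alpha_x+\mu)+(\alpha_y+\mu)I$ almost everywhere. Hence
$$\alpha_x\ge(\alpha_x+\mu)\,\frac{\sigma^2}m\operatorname{tr}\big(A_0A_0^T+(\alpha_x+\mu)(\alpha_y+\mu)I\big)^{-1}.$$
Comparison with A.2 proves the last claim. □

Fix these parameters and let $\mathbb T:=\{w:\|x\|=r_x,\ \|y\|=r_y\}$. For revealed $w\in\mathbb T$, define
$$Tw:=\eta(\Xi w).$$
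For $t=(t_x,t_y)$ with $0\le t_i\le 2r_i$, let $Z'$ be a jointly Gaussian copy of $Z$. Its first block has correlation $1-t_y^2/(2r_y^2)$ with $Z_x$, and its second block has correlation $1-t_x^2/(2r_x^2)$ with $Z_y$. Define the continuous functions
$$\Theta_i(t):=\big(\mathbb E\|\eta_i(Z)-\eta_i(Z')\|^2\big)^{1/2},\qquad i\in\{x,y\}.$$

**Lemma 5** *With probability $1-o(1)$, we have $\|\Xi\|\le C$ and, uniformly over revealed $w,w'\in\mathbb T$,*
$$\|(Tw)_i\|\simeq r_i,\qquad\Xi^TTw\simeq Dw,\qquad\|(Tw-Tw')_i\|\simeq\Theta_i(\|x-x'\|,\|y-y'\|).\tag{12}$$

*Proof* We have $\Xi w=(-r_yHz,\ r_xKz')$, where $z=V^Ty/r_y$ and $z'=U^Tx/r_x$ are unit vectors. For deterministic unit vectors, this expression has the law of $Z$. By (11), the means of $\|\eta_i\|^2$, $H^T\eta_x$ and $K^T\eta_y$ are then $r_i^2$, $-\alpha_yr_yz$ and $\alpha_xr_xz'$. The mean squared distances for two such choices are $\Theta_i^2$.

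The convex set $\{\|H\|,\|K\|\le C\}$ has probability at least $1-e^{-cm}$. On it, all these quantities are $C_\mu$-Lipschitz in $(H,K)$ and in the unit vectors. Outside it they grow at most quadratically. By Gaussian concentration, each scalar component deviates from its mean by more than $m^{-1/3}$ with probability at most $Ce^{-c_\mu m^{1/3}}$. A $1/m$-net for the unit vectors has $e^{O(\log^2m)}$ elements. A union bound makes the estimates uniform, so they also apply to adaptive choices. □

#### A.2.4 The reference point

Monotonicity of $M$ and (12) give
$$\|Tw-Tw'\|^2_{D+\mu I}\le\langle\Xi(w-w'),Tw-Tw'\rangle\simeq\|w-w'\|_D^2\le(1-c_\mu)\|w-w'\|^2_{D+\mu I}.$$
Iterate $T$ for $\lfloor\frac12\log m\rfloor$ rounds, rescaling the blocks to $\mathbb T$ each time. By (12), each rescaling moves the point by $o(1)$. We obtain a revealed $\hat w\in\mathbb T$ with $\bar w:=T\hat w\simeq\hat w$. Reveal $\bar w$ too.

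If $w'\in\mathbb T$ and $Tw'$ are revealed, then $\Xi w'-(D+\mu I)Tw'\in M(Tw')$. By (10) and (12), the set $(M+S)Tw'$ therefore contains a vector
$$v'\simeq(\Xi+D)(w'-Tw')-\mu Tw'.\tag{13}$$
For $w'=\hat w$ we get $v'\simeq-\mu\bar w$. On $\mathcal E$, monotonicity gives $\langle v',\bar w-w^\star\rangle\ge0$, and hence $\|\bar w\|\le\|w^\star\|+o(1)$. This proves the norm bounds in Theorem 1.

The numbers $r_x,r_y$ are deterministic, and $\mathbb P(\mathcal E)$ is bounded away from zero. So the same estimate shows that $r_x,r_y\le C$ for large $m$. For small $\mu$, Lemma 4 now yields
$$1\le r_x,r_y\le C,\qquad c\le\alpha_x,\alpha_y\le C,\tag{14}$$
with constants independent of $\mu$.

Apply (9) at $\bar w$, in each block separately. Comparison with $w^\star$ gives $|\mathcal L(\bar x,\bar y)-f^\star|\le C\mu$. Consequently, for all $(x,y)\in\mathcal W$,
$$\mathcal L(x,\bar y)\ge f^\star-C\mu(1+\|x\|),\qquad\mathcal L(\bar x,y)\le f^\star+C\mu(1+\|y\|).\tag{15}$$

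#### A.2.5 Contraction at a given scale

**Lemma 6** *For each $\tau\in(0,1]$, there are $t$ and $\vartheta$ such that*
$$\|t\|=\tau,\qquad t_x,t_y\ge c\tau,\qquad c\tau\le\vartheta\le1,\qquad\Theta(t)=(1-\vartheta)t .$$

*Proof* Write $\eta=\eta(Z)$ and $\eta'=\eta(Z')$. By (11),
$$\mathbb E\langle Z_x-Z_x',\eta_x-\eta_x'\rangle=\alpha_yt_y^2,\qquad\mathbb E\langle Z_y-Z_y',\eta_y-\eta_y'\rangle=\alpha_xt_x^2 .$$
Cauchy–Schwarz and (14) give $\Theta_x\ge ct_y$ and $\Theta_y\ge ct_x$. Thus $t_x\Theta_y-t_y\Theta_x$ changes sign on the quarter circle $\|t\|=\tau$. At a zero, $\Theta(t)=(1-\vartheta)t$ for some $\vartheta\le1$.

The map $\Phi(X):=2D^{1/2}\eta(D^{1/2}X)-X$ is the reflected resolvent of a monotone operator, so it is nonexpansive. Take $X:=D^{-1/2}Z$ and $X':=D^{-1/2}Z'$. By (14), their covariance $\Sigma$ has condition number at most $C$. Expanding the squares gives
$$e(\Gamma)=2\sum_{i\in\{x,y\}}\alpha_i\big(t_i^2-\Theta_i(t)^2\big).\tag{16}$$
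Since $e\ge0$, we have $\vartheta\ge0$. Hence $t_x\ge\Theta_x\ge ct_y$, and likewise $t_y\ge ct_x$. In particular, $\Gamma\succeq c\tau^2\Sigma$.

Identity (16) also applies to independent copies, for which $t_i^2=2r_i^2$. In that case $\Theta_i^2\le2(r_i^2-1)$, because the last coordinate of $\eta_i$ equals $1$. Thus $e(\Sigma)\ge4(\alpha_x+\alpha_y)\ge c$. Lemma 1 and (16) now give $c\tau^3\le e(\Gamma)\le C\vartheta\tau^2$. □

#### A.2.6 The test points

Let $w\in\mathcal W$ have norm at most $C$, and put $q:=(\Xi^T+D)w$. Let $w'\in\mathbb T$ and $Tw'=(x'',y'')$ be revealed. By (12),
$$\langle w'-Tw',(\Xi^T+D)Tw'\rangle\simeq\|w'\|_D^2-\|Tw'\|_D^2\simeq0 .$$
Hence (9) and (13) give, for large $m$,
$$\mathcal L(x,y'')-\mathcal L(x'',y)\ge\langle w'-Tw',q\rangle-C\mu.\tag{17}$$

Now take an output with $\|x-\bar x\|\ge R$. Put $\lambda:=R/\|x-\bar x\|$ and $x_R:=\bar x+\lambda(x-\bar x)$. Reveal $w:=(x_R,\bar y)$. By Lemma 3, the corresponding $q$ is now known up to $o(1)$, so we may use it to choose $w'$. We have $\|q\|\le C$. The first block of $\Xi^Tw$ depends only on $\bar y$, so (12) gives
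$$q_x\simeq\alpha_x(\hat x+x_R).$$

For $i\in\{x,y\}$, write the component of $q_i$ orthogonal to $\hat w_i$ as $p_ie_i$, where $p_i\ge0$ and $e_i\perp\hat w_i$ is a unit vector. The last coordinate of $x_R-\bar x$ is $0$, while that of $\hat x$ is $1+o(1)$. Therefore
$$p_x\ge\alpha_xR/r_x-o(1)\ge cR .$$

Take $t,\vartheta$ from Lemma 6. Let $w_i'$ be the point at distance $t_i$ from $\hat w_i$ on the sphere of radius $r_i$, in the direction $e_i$. Reveal $w'$ and then $Tw'$. By (12), and up to $o(1)$, the block $(Tw')_i$ lies on the same sphere at distance $(1-\vartheta)t_i$ from $\hat w_i$.

A chord of length $s\le1$ on a sphere of radius $r\ge1$ has radial length $s^2/(2r)$. Its tangential length is $s\sqrt{1-s^2/(4r^2)}$, whose derivative in $s$ is at least $1/2$. It follows that
$$\langle w'-Tw',q\rangle\ge\sum_i\big(\tfrac12\vartheta t_ip_i-\vartheta t_i^2\|q\|\big)-o(1)\ge\vartheta\tau(cR-C\tau)-o(1).$$
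Choose $\tau$ to be a sufficiently small constant multiple of $R$. Then the right side is at least $cR^3$, and $\|Tw'-\bar w\|\le R$. By (17) and (15),
$$\mathcal L(x_R,y'')\ge f^\star+cR^3-C\mu,\qquad\mathcal L(\bar x,y'')\le f^\star+C\mu .$$
Convexity gives $\mathcal L(x,y'')-f^\star\ge(cR^3-C\mu)/\lambda$.

Finally choose $\mu$ small in terms of $\kappa,k,\delta$ and $\min\mathcal R$. The last inequality gives (b), and (15) gives (a). Part (c) follows by exchanging the two blocks, with $w:=(\bar x,y_R)$. The number of tests is bounded independently of $m$, so the total number of rounds stays below $\log m$. □

### A.3 The proof of Theorem 3

We use Gordon's comparison in the following form [22]. Let $\Delta A,g,h$ have independent centered Gaussian entries of equal variance, and let $\psi_0$ be continuous on a product of compact sets. Put
$$V_1:=\min_x\max_y\{\langle y,\Delta Ax\rangle+\psi_0\},\qquad V_2:=\min_x\max_y\{\|x\|\langle g,y\rangle-\|y\|\langle h,x\rangle+\psi_0\}.$$
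Then $\mathbb P(V_1<t)\le2\mathbb P(V_2\le t)$. If the sets are convex and $\psi_0$ is convex-concave, then also $\mathbb P(V_1>t)\le2\mathbb P(V_2\ge t)$.

In this subsection $x\in\mathbb R^n$, and $\tilde x:=(x,1)$.

**Step 1: Bounded solutions.** The comparison, applied to $A^T$, gives
$$\min_{\|y\|=1}\max_{x\in\mathcal X}\langle y,Ax\rangle\ge8\sqrt{2/\pi}-4-o(1)>2 .$$
Thus $A\mathcal X$ contains the ball of radius $2$ about $0$. We have $\|b\|\simeq1$, and on $\mathcal X$ we have $\|x\|\le4$ and $|\langle\ell,x\rangle|\le8+o(1)$. Hence $\|y^\star\|\le17$ and $\mathbb P(\mathcal E)\to1$.

**Step 2: The optimal value.** Let $\Pi$ be the projection onto $\mathcal X$, and let $h\sim N(0,I/m)$. For $t\ge0$, define
$$\psi(t):=\mathbb E\max_{x\in\mathcal X}\{2t\langle h,x\rangle-\|x\|^2\}-t^2,\qquad\pi(t):=4\,\mathbb P(t|N(0,1)|\le2).$$
These functions do not depend on $m$, and $\psi'(t)=2t(\pi(t)-1)$. So $\psi$ has a unique maximizer $t_*$, with
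$$\pi(t_*)=1,\qquad\psi''(t_*)<0,\qquad\psi(t_*)=t_*^2-\mathbb E\|\Pi(t_*h)\|^2 .$$
Choosing a vertex of $\mathcal X$ in the definition gives $\psi(t_*)>24$. Put $v:=\sqrt{\psi(t_*)-1}$.

On $\mathcal E$ we may restrict the multiplier to $\|y\|\le20$. Conditionally on $b,\ell$, the comparison value is, up to $o(1)$,
$$\min_{x\in\mathcal X}\Big\{\langle\ell,x\rangle+20\big(\sqrt{1+\|x\|^2}-\langle h,x\rangle\big)_+\Big\}.$$
At $x=\Pi(-v\ell+\sqrt{t_*^2-v^2}\,h)$, integration by parts and the law of large numbers give $\langle\ell,x\rangle\simeq-v$ and $\langle h,x\rangle\simeq\sqrt{t_*^2-v^2}\simeq\sqrt{1+\|x\|^2}$. Hence $f^\star\le-v+o(1)$.

**Step 3: Consequences of accuracy.** Run the algorithm as in Section A.2.2 and reveal its output $\tilde x$. The number $k$ of rounds is the number of products plus two. Suppose that $x$ is an $\varepsilon$-solution, and put
$$\theta:=H^T\tilde x,\qquad t:=\|\theta\|\le C,\qquad s_j:=\sum_{l>j}\theta_l^2,\qquad\nu_j:=\|(I-\Pi_j)\tilde x\| .$$
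The first $m$ coordinates of $W\tilde x$ form $Ax-b$. Take the inner product of the first relation in (10) with $\sum_{i>j}\langle u_i,\tilde x\rangle g_i$. This vector has norm $\simeq\nu_j$ and is asymptotically orthogonal to $v_1,\dots,v_{j+1}$. We obtain
$$\nu_j\le\sqrt{s_{j+1}}+\varepsilon+o(1),\qquad0\le j<k.\tag{18}$$
Also $\theta_1\simeq\langle\ell,x\rangle\le-v+\varepsilon+o(1)$. With (18) for $j=0$, this gives $t^2\ge\psi(t_*)+\|x\|^2-C\varepsilon$.

From now on, drop the negligible last row of $H$. Put $Z:=H\theta$, $z:=\Pi Z$ and $\zeta:=Z-z$. Since $k$ is fixed, the law of large numbers below is uniform over bounded $\theta$. We have $\langle Z,x\rangle\simeq t^2$, so
$$\Omega:=2\langle\zeta,z-x\rangle+\|x-z\|^2\simeq\psi(t)-t^2+\|x\|^2\le\psi(t)-\psi(t_*)+C\varepsilon .$$
Since $\Omega\ge0$, it follows that $\Omega\le C\varepsilon$ and $|t-t_*|\le C\sqrt\varepsilon$.

**Step 4: Progress in one round.** For $1\le j<k$, let
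$$Y:=\sum_{l>j}\theta_lh_l,\quad Z':=Z-2Y,\quad z':=\Pi Z',\quad\zeta':=Z'-z',\quad u:=\tfrac12(z-z').$$
For deterministic $\theta$, and given the first $j$ rounds, both $Y$ and $u$ are odd Lipschitz functions of the later $h_l$. Concentration and a net over $\theta$ show that both are asymptotically orthogonal to the range of $\Pi_j$. Hence
$$\nu_j^2\ge2\langle x,u\rangle-\|u\|^2-o(1),\tag{19}$$
and the same holds with $Y/4$ in place of $u$. As $\langle x,Y\rangle\simeq s_j$ and $\|Y\|^2\simeq4s_j$, the latter choice gives $\nu_j^2\ge s_j/4-o(1)$.

To use (19), note first that
$$\|u\|^2\le\langle u,Y\rangle\simeq\pi(t)s_j\le s_j+C(\varepsilon+s_j^2).$$
Next, $2\langle x,u\rangle\simeq2s_j-\langle x,\zeta-\zeta'\rangle$. Since $\langle x,\zeta\rangle\le\langle z,\zeta\rangle\simeq\langle z',\zeta'\rangle$,
$$\langle x,\zeta-\zeta'\rangle\le\sum_i\zeta_i'(z_i'-x_i)+o(1).$$
Consider a coordinate with $\zeta_i'\ne0$.

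- If $\zeta_i/\zeta_i'\ge1/2$, then $z_i=z_i'$ and its term is at most $2\zeta_i(z_i-x_i)$.
- Otherwise $|\zeta_i'|\le2|\zeta_i-\zeta'_i|\le4|Y_i|$, and its term is at most $(x_i-z_i)^2+12Y_i^2$.

In the second case,
$$Y_i^2\le|Y_i|\Big(5|Y_i|-\big||Z_i'|-2/\sqrt m\big|\Big)_+ .$$
For deterministic $\theta$, the conditional variance of $Z_i'$ given $Y_i$ is at least $\theta_1^2/m\ge1/m$. The sum of the right sides is therefore at most $Cs_j^{3/2}+o(1)$, uniformly in $\theta$. Thus $\langle x,\zeta-\zeta'\rangle\le\Omega+Cs_j^{3/2}+o(1)$.

Combining these estimates with (18) and (19) gives
$$s_{j+1}\ge s_j/4-C\varepsilon,\qquad s_{j+1}\ge s_j-C(\varepsilon+s_j^{3/2}).$$
The sequence $s_j$ decreases from $s_1\ge1/2$ to $s_k=0$. For small $\varepsilon$, its first value below $\varepsilon^{2/3}$ is at least $\varepsilon^{2/3}/5$. Every later decrement is at most $C\varepsilon$. Hence $k\ge c\,\varepsilon^{-1/3}$. □

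### A.4 The proof of Theorem 4

Put $\omega:=\sqrt{1-1/\kappa}$, and let $g,h\in\mathbb R^p$ have independent $N(0,\sigma^2/m)$ entries. Then $\|B^{-1}g\|$ and $\|B^{-T}h\|$ are at most $\omega+o(1)$, and $\langle B^{-T}h,g\rangle\simeq0$. For every unit vector $x$, we have $\langle h,x\rangle\simeq\langle B^{-T}h,Bx+g\rangle$. Therefore
$$\|Bx+g\|-\langle h,x\rangle\ge(1-\omega)\|Bx+g\|-o(1)\ge(1-\omega)^2/\kappa-o(1).$$
By the comparison in Appendix A.3, the lower right block of $A$ satisfies $\|A_{22}^{-1}\|\le C$ with probability $1-o(1)$.

The block $B_1$ has fixed size. Thus $A_{11}\simeq B_1$, the first block of $b$ is $b_1+o(1)$, and $\ell_1\simeq0$. The rows of $A_{12}$, the columns of $A_{21}$, and the second blocks $b_2,\ell_2$ are finitely many independent Gaussian vectors. They are also independent of $A_{22}$. Hence
$$A_{12}A_{22}^{-1}A_{21}\simeq0,\qquad A_{12}A_{22}^{-1}b_2\simeq0,\qquad\ell_2^TA_{22}^{-1}A_{21}\simeq0 .$$

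Write $Ax-b=(\rho_1,\rho_2)$. Eliminating $x_2$ gives
$$(B_1+o(1))x_1-b_1=\rho_1-A_{12}A_{22}^{-1}\rho_2+o(1).$$
Since $B_1$ is fixed and invertible, this proves $\|B_1x_1-b_1\|\le C\varepsilon$ for every $\varepsilon$-solution. Taking $\rho_1=\rho_2=0$ gives $\|x^\star\|\le C$. The same elimination in $A^Ty^\star=-\ell$ gives $y_1^\star\simeq0$, and then $\|y^\star\|\le C$. □
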